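\documentclass[11pt]{article}
\usepackage[left=1.25in,top=1in,bottom=1in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{The Price of Rotational Symmetry under $\ell_\infty$ Geometry:\\
Separating AdamW from Muon, Shampoo and Blockwise Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Li showed that sign descent with weight decay minimizes a convex loss at the dimension-free rate $O(HR^2/T)$, where the smoothness $H$ and the size $R$ of the minimizer are both measured in the $\ell_\infty$ norm. We determine how far this guarantee extends to optimizers that are not coordinate-wise. Gradient descent, blockwise Adam, Shampoo and Muon all commute with left and right rotations of each parameter block. We prove that the best worst-case error of a deterministic method with this symmetry is $\Theta(HR^2\min\{1,D_T/T^2\})$, where $D_T$ is the number of parameters in the $T$ largest blocks. The formula holds for arbitrary block shapes up to an explicit horizon, and randomization can improve it by at most a factor $\log T$. In particular, with $d$ parameters in blocks of size $b$, such a method needs $\Theta(\min\{b,\sqrt d\})$ steps to reach a constant accuracy that AdamW reaches in $O(1)$ steps. The lower bound uses a loss that depends on most coordinates only through a Euclidean distance, so that its minimizer can be rotated into a small $\ell_\infty$ ball after the optimizer has finished.
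\end{abstract}

\section{Introduction}\label{sec:intro}

AdamW \citep{kingma,loshchilov} normalizes every coordinate of its update separately, so its behavior depends on the basis in which the parameters are written. Several of its competitors remove part of this dependence. Adam-mini \citep{adammini} keeps one second moment per block of parameters. Shampoo \citep{shampoo} and Muon \citep{muon} commute with rotations of the rows and columns of each weight matrix. Gradient descent commutes with all rotations.

\citet{xieli} proved that every limit of full-batch AdamW, under conditions on its hyperparameters, is a KKT point of the loss on an $\ell_\infty$ ball. They conjectured that $\ell_\infty$ geometry is also the source of Adam's advantage over gradient descent. Their quantitative evidence is a rate for normalized steepest descent with weight decay (NSD-WD). If a convex loss is $H$-smooth in some norm and has a minimizer of norm at most $R$, then NSD-WD in that norm, started at the origin with weight decay $\lambda=1/R$, has error at most $8HR^2/(T+2)$ after $T$ steps \citep[Theorem 3.5]{xieli}. They give a quadratic in dimension $d$ for which this bound is about $d$ times smaller in the $\ell_\infty$ norm than in the $\ell_2$ norm.

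That argument compares upper bounds for two particular algorithms. It leaves open whether momentum, a matrix preconditioner or curvature information could recover the $\ell_\infty$ rate without using the coordinates. We therefore ask:

\begin{quote}
How much of the $\ell_\infty$ rate can an optimizer keep if it commutes with rotations of its parameter blocks?
\end{quote}

Let the parameters form $K$ matrices of shapes $p_j\times q_j$, transposed if necessary so that $p_j\ge q_j$. Vectors and scalars are allowed. Order the blocks so that their sizes $b_j=p_jq_j$ are non-increasing, and set
\begin{equation}\label{eq:D}
D_n=\sum_{j\le \min\{n,K\}}b_j,\qquad
\bar n=\max\Big\{n\ge1:\ D_n\ge n\max_j q_j\Big\}.
\end{equation}
Let $\cF(H,R)$ be the class of convex losses that are $H$-smooth in the entrywise $\ell_\infty$ norm and have a global minimizer with $\norm{x^*}_\infty\le R$. We call an algorithm \emph{equivariant} if it commutes with left and right rotations of each block. It may use unlimited memory and computation, and each query reveals all local information about the loss. Section~\ref{sec:prelim} gives the formal definitions.

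\begin{theorem}\label{thm:main}
For any block shapes, any $H,R>0$ and any $1\le T\le \bar n/64$,
\[
2^{-21}HR^2\min\Big\{1,\frac{D_T}{T^2}\Big\}
\le \inf\sup_{L\in\cF(H,R)}\big(L(x_T)-\min L\big)
\le 10HR^2\min\Big\{1,\frac{D_T}{T^2}\Big\},
\]
where the infimum is over deterministic equivariant $T$-step algorithms.

If $T\le 2^{-14}\bar n$, then every randomized equivariant $T$-step algorithm has worst-case expected error at least $cHR^2\min\{1,D_T/(T^2\ln 2T)\}$, where $c>0$ is an absolute constant.
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Blocks & Equivariant methods include & Optimal error$/HR^2$ & $\bar n$\\
\midrule
$d$ scalars & AdamW, SignGD & $1/T$ & $d$\\
$K$ vectors of length $b$ & blockwise Adam & $\min\{1,\ b/T,\ d/T^2\}$ & $d$\\
$K$ matrices, $p\times q$ & Muon, Shampoo & $\min\{1,\ pq/T,\ d/T^2\}$ & $Kp$\\
one vector & GD, momentum, BFGS & $\min\{1,\ d/T^2\}$ & $d$\\
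\bottomrule
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:main}, up to absolute constants.}\label{tab:rates}
\end{table}

Table~\ref{tab:rates} lists the main cases. The theorem also determines the number of steps needed for a fixed accuracy, with no condition on the horizon.

\begin{corollary}\label{cor:steps}
Let $n^*=\max\{n:D_n\ge n^2\}$ and $0<\varepsilon<2^{-21}$. To guarantee error $\varepsilon HR^2$ on $\cF(H,R)$, a deterministic equivariant algorithm needs more than $n^*/64$ steps, and $\lceil 20n^*/\varepsilon\rceil$ steps suffice. If all blocks have size $b$, then $n^*=\min\{b,\lfloor\sqrt d\rfloor\}$.
\end{corollary}

AdamW needs $O(1/\varepsilon)$ steps in every dimension (Lemma~\ref{lem:adamw}). So the advantage conjectured by Xie and Li holds, for convex losses in the worst case, against every rotation-equivariant method. At fixed accuracy its size is $\sqrt d$ rather than $d$. When there are many blocks, however, their comparison of upper bounds is tight block by block: the full factor $b$ is lost, and acceleration recovers none of it.

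The matrix case is perhaps the least expected. Left and right rotations of a $p\times p$ matrix form a group of dimension $p(p-1)$, while all rotations of its entries form a group of dimension about $p^4/2$. At fixed accuracy both symmetries cost $\Theta(p)$ steps.

\paragraph{Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:warm}, we prove the upper bound of Theorem~\ref{thm:main} with a method that takes accelerated steps on the $T$ largest blocks and Frank--Wolfe steps on the others.
\item In Section~\ref{sec:lower}, we prove the matching lower bound, which is our main result. It applies to every algorithm, equivariant or not, if the favorable basis is known only up to block rotations (Theorem~\ref{thm:lower}).
\item In Section~\ref{sec:random}, we extend the lower bound to randomized algorithms. This loses one logarithm in the error and only a constant in the range of $T$.
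\end{enumerate}

\section{Preliminaries and Notations}\label{sec:prelim}

\paragraph{Notations:} We identify $x=(X_1,\dots,X_K)$ with a vector in $\RR^d$, where $d=\sum_jb_j$, and write $x[i]$ for its $i$th entry. The norms $\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ are always entrywise. The sequence $D_n$ is non-decreasing and $D_n/n$ is non-increasing. In particular, $D_n\ge n\max_jq_j$ for every $n\le\bar n$.

\paragraph{Smoothness:} A function $f$ is \emph{$H$-smooth} if $\norm{\nabla f(x)-\nabla f(y)}_1\le H\norm{x-y}_\infty$ for all $x,y$. For convex differentiable $f$, this is equivalent to
\[
f(y)\le f(x)+\inner{\nabla f(x)}{y-x}+\tfrac H2\norm{y-x}_\infty^2\quad\text{for all }x,y
\]
\citep[Theorem 2.1.5]{nesterovbook}. It is therefore enough to check that $s\mapsto f(x+su)$ has an $H$-Lipschitz derivative whenever $\norm u_\infty\le1$. A \emph{loss} is a convex function on $\RR^d$ that is $H$-smooth for some $H$.

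\paragraph{Algorithms:} We use the local oracle model of \citet{ny}. Let $\cG$ be the group of maps
\[
(X_1,\dots,X_K)\mapsto(P_1X_1Q_1^\top,\dots,P_KX_KQ_K^\top),\qquad P_j,Q_j\text{ orthogonal}.
\]

\begin{definition}\label{def:alg}
A \emph{deterministic $T$-step algorithm} assigns points $x_0(L),\dots,x_T(L)\in\RR^d$ to each loss $L$, subject to the following condition for $0\le t\le T$. If $L'=L$ on a neighborhood of each of $x_0(L),\dots,x_{t-1}(L)$, then $x_s(L')=x_s(L)$ for all $s\le t$. Its output is $x_T(L)$. A \emph{randomized} algorithm is a deterministic one selected by a random seed.

The algorithm is \emph{equivariant} if $x_T(L\circ U^{-1})=Ux_T(L)$ for all losses $L$ and all $U\in\cG$. For a randomized algorithm we require only equality in distribution.
\end{definition}

The algorithm may depend on $H$, $R$, $T$ and the block shapes. Its queries need not be bounded, and it may use higher derivatives wherever they exist.

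Blockwise linear combinations and Euclidean normalization commute with $\cG$. So do the polar factor of a matrix, its Newton--Schulz approximations, and multiplication by powers of damped sums of $GG^\top$ or $G^\top G$, where $G$ is a gradient block. Hence blockwise Adam, Muon, and Shampoo without coordinate-wise grafting are equivariant when started at the origin, for any momentum, learning rates and weight decay. With a centered isotropic Gaussian initialization in each block, they are equivariant in distribution. Parameters that a hybrid optimizer assigns to AdamW count as $1\times1$ blocks.

\paragraph{AdamW:} We use the form studied by \citet{xieli}. Let $m_0=v_0=0$ and $g_t=\nabla L(x_{t-1})$. With entrywise operations and the convention $0/0=0$,
\begin{equation}\label{eq:adamw}
\begin{gathered}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
x_t=(1-\lambda\eta_t)x_{t-1}-\eta_t\,m_t/\sqrt{v_t}.
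\end{gathered}
\end{equation}
The case $\beta_1=\beta_2=0$ is SignGD with weight decay.

\section{Warm Up: Upper Bounds with and without Symmetry}\label{sec:warm}

This section explains where the quantity $D_T/T^2$ comes from. The proofs are in Appendix~\ref{app:warm}.

\subsection{Coordinate-wise updates: a dimension-free rate}

A routine perturbation of the analysis of \citet{xieli} carries their rate from SignGD over to AdamW. We include it so that the separation applies to AdamW itself.

\begin{lemma}\label{lem:adamw}
Let $0\le\beta_1\le\beta_2<1$ and $L\in\cF(H,R)$. With $x_0=0$, $\lambda=1/R$ and $\eta_t=2R/(t+1)$, the iterates \eqref{eq:adamw} satisfy $L(x_T)-\min L\le CHR^2/T$, where $C$ depends only on $\beta_1$ and $\beta_2$.
\end{lemma}

\subsection{Equivariant updates: accelerating the largest blocks}

An equivariant method has two natural options. It can use $\norm{x^*}_2^2\le dR^2$ and run accelerated gradient descent, which gives error $O(HR^2d/T^2)$. Or it can use $\norm{X_j^*}_2^2\le b_1R^2$ and run NSD-WD in the norm $\max_j\norm{X_j}_2$, which gives $O(HR^2b_1/T)$. The second option is the algorithm of \citet{fw} on a product of Euclidean balls.

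For blocks of different sizes we combine the two within the accelerated scheme of \citet{tseng}. Start from $u_0=z_0=0$ and put $\alpha_t=2/(t+1)$. Write $Z_{t,j}$ and $G_{t,j}$ for the blocks of $z_t$ and $g_t$. For $t=1,\dots,T$, set
\begin{equation}\label{eq:hybrid}
\begin{aligned}
x_{t-1}&=(1-\alpha_t)u_{t-1}+\alpha_tz_{t-1},\qquad g_t=\nabla L(x_{t-1}),\\
Z_{t,j}&=\begin{cases}
Z_{t-1,j}-G_{t,j}/(H\alpha_t),& j\le T,\\
-R\sqrt{b_j}\,G_{t,j}/\norm{G_{t,j}}_2,& j>T,
\end{cases}\\
u_t&=(1-\alpha_t)u_{t-1}+\alpha_tz_t,
\end{aligned}
\end{equation}
again with $0/0=0$. The output is $x_T=u_T$.

\begin{theorem}\label{thm:upper}
The method \eqref{eq:hybrid} is equivariant. For every $T\ge1$ and $L\in\cF(H,R)$, it satisfies $L(x_T)-\min L\le10HR^2D_T/(T+1)^2$.
\end{theorem}

Returning the origin is also equivariant and has error at most $HR^2/2$. The better of these two methods gives the upper bound in Theorem~\ref{thm:main}.

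Quadratic examples cannot show that this bound is tight in general. The Hessian of an $H$-smooth convex quadratic has trace at most $H$, as one sees by averaging its quadratic form over sign vectors. All but $s$ of its eigenvalues are therefore at most $H/s$. The standard bound for conjugate gradients with $s$ outlying eigenvalues then gives error $O(HR^2d/s^3)$ after $2s$ steps. A hard loss has to present new directions of high curvature as the run proceeds.

\section{Lower Bound for Equivariant Algorithms}\label{sec:lower}

We prove a statement that makes no symmetry assumption on the algorithm.

\begin{theorem}\label{thm:lower}
Fix a $T$-step algorithm, where $T\ge1$. In each of the following cases there are a loss $L$ with $\min L=0$ and a rotation $U\in\cG$ such that $L\circ U^{-1}\in\cF(H,R)$ and the stated bound holds.
\begin{enumerate}
\item If the algorithm is deterministic and $T\le\bar n/64$, then
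\[L(x_T(L))\ge2^{-21}HR^2\min\{1,D_T/T^2\}.\]
\item If the algorithm is randomized and $T\le2^{-14}\bar n$, then with probability at least $1/2$,
\[L(x_T(L))\ge c'HR^2\min\{1,D_T/(T^2\ln2T)\},\]
where $c'>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

An equivariant algorithm has the same error on $L\circ U^{-1}$ as on $L$, or the same distribution of errors if it is randomized. The lower bounds of Theorem~\ref{thm:main} follow. Theorem~\ref{thm:lower} also limits methods that try to learn a good rotation, such as SOAP \citep{soap}, and it applies to AdamW when the loss is presented in the wrong basis.

To see the idea, mark a set $I$ of $N=\Theta(T)$ entries and let $w$ be its indicator vector. For a small subset $S\subset I$, consider
\[
\max\Big\{0,\max_{i\in S}y[i]\Big\}+\frac1{2N}\norm{y-w}_2^2.
\]
To bring this well below $1/2$, an algorithm must raise the marked entries while keeping those in $S$ low. An adversary can prevent that by adding the highest remaining marked entry to $S$ at each query. The indicator of $I\setminus S$ has a small value, but its $\ell_\infty$ norm is $1$. However, entries outside $S$ appear only in the Euclidean term. A rotation that fixes the entries in $S$ can therefore spread this indicator over whole blocks, which shrinks its $\ell_\infty$ norm and leaves the first term unchanged.

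\subsection{Rotating the minimizer into a small ball}\label{sec:flatten}

Only left and right rotations are available, and we preserve an entry by fixing both its row and its column. The marks must be placed so that enough rotations remain. To \emph{place $k\le p$ marks} in a $p\times q$ block, we mark the entries
\[
\big(i,\ 1+((i-1)\bmod q)\big),\qquad i=1,\dots,k.
\]

\begin{lemma}[Flattening]\label{lem:flatten}
Place $k$ marks in a $p\times q$ block, where $1\le k\le p$. Let $S$ contain at most $k/2$ of them, and let $Y$ be the indicator matrix of the other marks. There are orthogonal $P,Q$ such that $X\mapsto PXQ^\top$ preserves the entries in $S$ of every matrix $X$, and
\[\norm{PYQ^\top}_\infty^2\le\frac{8k}{pq}.\]
\end{lemma}

Next we distribute marks among the blocks roughly in proportion to their sizes. This is the only step that restricts the horizon.

\begin{lemma}\label{lem:allocate}
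If $1\le N\le\bar n/2$, there are integers $0\le k_j\le p_j$ with $\sum_jk_j=N$, such that $k_j=0$ for $j>2N$ and $k_j/b_j\le4N/D_{2N}$ for all $j$.
\end{lemma}

Fix such an $N$ and place $k_j$ marks in block $j$. Let $I$ be the set of marked entries and $w$ its indicator. Let $\Pi$ be the orthogonal projection onto the first $\min\{2N,K\}$ blocks. For a parameter $\Lambda>0$, put
\begin{equation}\label{eq:scales}
r=\sqrt{\frac{32N}{D_{2N}}},\qquad
A=\frac{HR^2}{32\,(1+N\Lambda/D_{2N})},\qquad
\rho(s)=\big(\max\{\sqrt s-\tfrac14,0\}\big)^2.
\end{equation}
For a convex $\Lambda$-smooth function $F:\RR^d\to[0,\infty)$, define
\begin{equation}\label{eq:hard}
h_F(y)=F(y)+\frac1{2N}\norm{\Pi y-w}_2^2,\qquad
L_F(x)=A\,\rho\big(h_F(rx/R)\big).
\end{equation}
The function $\rho$ turns every point with $h_F\le1/16$ into a global minimizer. The scales $r$ and $A$ do not depend on $F$, which will allow us to choose $F$ adaptively.

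\begin{lemma}[Reduction]\label{lem:reduction}
Every such $L_F$ is a loss. Suppose also that $F(0)=0$ and that $F$ depends only on the entries in a set $S\subset I$ with $|S|\le N/16$. Then $\min L_F=0$, and $L_F\circ U^{-1}\in\cF(H,R)$ for some $U\in\cG$.
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:flatten}. Since $\rho(1/4)=1/16$, it remains to choose $F$ so that $h_F\ge1/4$ at the rescaled output. The error is then at least $A/16$. We will use the bound
\begin{equation}\label{eq:linear}
h_F(y)\ge F(y)+\frac1N\sum_{i\in I}\frac{(1-y[i])^2}{2}
\ge F(y)+\frac12-\frac1N\sum_{i\in I}y[i].
\end{equation}

\subsection{Deterministic algorithms}\label{sec:det}

We need a smooth maximum to which arguments can be appended without changing its values near earlier queries. We obtain one by nesting a maximum of two arguments. For $\tau>0$, let
\[
\phi(u)=\begin{cases}e^{u-1},&u\le1,\\u,&u\ge1,\end{cases}
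\qquad
\sigma(a,b)=b+\tau\phi\Big(\frac{a-b}{\tau}\Big).
\]
Define $\Phi(z_0)=z_0$ and $\Phi(z_0,\dots,z_m)=\sigma\big(z_0,\Phi(z_1,\dots,z_m)-2\tau\big)$.

\begin{lemma}\label{lem:nested}
For every $m\ge0$:
\begin{enumerate}
\item $\max_l(z_l-2\tau l)\le\Phi(z_0,\dots,z_m)\le\max_lz_l$.
\item If $z_l\le z_t+\tau$ for all $l>t$, then $\Phi(z_0,\dots,z_m)=\Phi(z_0,\dots,z_t)$.
\item $\Phi$ is convex and $(4/\tau)$-smooth.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:nested}. The adversary below selects the largest unused entry, as in the resisting oracles of \citet{ny} and \citet{gn}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Take $N=32T$, $\tau=1/(16T)$ and $\Lambda=64T$. We choose distinct $i_0,\dots,i_T\in I$ in order. Given $i_0,\dots,i_{t-1}$, define
\[
F_t(y)=\Phi\big(0,y[i_0],\dots,y[i_{t-1}]\big),\qquad L_t=L_{F_t},
\]
so that $F_0=0$. By Lemma~\ref{lem:nested}, $F_t$ is nonnegative, convex and $\Lambda$-smooth, and $F_t(0)=0$. For $t\le T$, put $\xi_t=x_t(L_t)$ and $y_t=r\xi_t/R$. Let $i_t$ maximize $y_t[i]$ over $i\in I\setminus\{i_0,\dots,i_{t-1}\}$.

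We first check that these choices describe a single run. For $l>s$ we have $y_s[i_l]\le y_s[i_s]$. By part 2 of Lemma~\ref{lem:nested}, all $F_t$ with $t>s$ agree on $\{y:\norm{y-y_s}_\infty\le\tau/2\}$. Thus $L_{t+1}$ and $L_t$ agree near each of $\xi_0,\dots,\xi_{t-1}$. Definition~\ref{def:alg} and induction on $t$ give $x_s(L_{t+1})=\xi_s$ for all $s\le t\le T$. In particular, the output on $L=L_{T+1}$ is $\xi_T$.

Write $F=F_{T+1}$. By part 1 of Lemma~\ref{lem:nested},
\[
y_T[i]\le F(y_T)+2\tau(T+1)\le F(y_T)+\tfrac14
\]
for $i\in\{i_0,\dots,i_T\}$. By the choice of $i_T$, the same bound holds for all other $i\in I$. Equation~\eqref{eq:linear} now gives $h_F(y_T)\ge1/4$, and so
\[
L(\xi_T)\ge\frac A{16}=\frac{HR^2}{512\,(1+2048\,T^2/D_{64T})}
\ge2^{-21}HR^2\min\Big\{1,\frac{D_T}{T^2}\Big\}.
\]
Finally, $F$ depends on $T+1\le N/16$ marked entries, so Lemma~\ref{lem:reduction} supplies $U$.
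\end{proof}

\subsection{Randomized algorithms}\label{sec:random}

Against a randomized algorithm we draw $F$ before the run. The function $\Phi$ is unsuitable for this purpose, because a query that exposes a late argument also exposes all earlier ones. We use instead the smoothing of \citet{nesterovsmooth} with a shifted entropy, a regularizer that appears in \citet{bental}.

Let $\chi:[0,1]\to\RR$ satisfy $\chi(0)=\chi(1)=0$ and $\chi''(s)=1/(s+1/N)$. For an index set $J$ with $1\le|J|\le N+1$, define
\[
\Psi_J(z)=\max\Big\{\sum_{i\in J}\Big(u_iz_i-\frac{\chi(u_i)}{2N\ln(N+1)}\Big):\ u\ge0,\ \sum_{i\in J}u_i=1\Big\}.
\]

\begin{lemma}\label{lem:sparse}
The function $\Psi_J$ is convex and $6N\ln(N+1)$-smooth. It satisfies $\Psi_J(z)\ge\max_{i\in J}z_i$, with equality if $|J|=1$. If $J'\subset J$ contains every $i$ with $z_i\ge\max_{l\in J}z_l-1/(2N)$, then $\Psi_{J'}(z)=\Psi_J(z)$.
\end{lemma}

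Take $N=2^{13}T$ and $\Lambda=6N\ln(N+1)$. Give the entries $i\in I$ independent geometric variables $\omega_i\in\{1,2,\dots\}$ with success probability $\theta=1/(64N)$. Using an extra index $0\notin I$, set
\begin{equation}\label{eq:random}
\begin{gathered}
S=\{i\in I:\omega_i\le N\},\qquad z_0(y)=0,\qquad z_i(y)=y[i]-\omega_i/N,\\
F(y)=\Psi_{\{0\}\cup S}(z(y)).
\end{gathered}
\end{equation}
By Lemma~\ref{lem:sparse}, $F$ is nonnegative, convex and $\Lambda$-smooth, and $F(0)=0$. The next lemma rests on the fact that a query, however large, can be answered by revealing at most two members of $S$ on average.

\begin{lemma}\label{lem:probe}
For any randomized $T$-step algorithm, with probability at least $1/2$ over $\omega$ and the seed, both $|S|\le N/16$ and $h_F(r\,x_T(L_F)/R)\ge1/4$ hold.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:random}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
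By Lemma~\ref{lem:probe} and averaging, there is a fixed $\omega$ with $|S|\le N/16$ for which $L_F(x_T(L_F))\ge A/16$ with probability at least $1/2$ over the seed. Lemma~\ref{lem:reduction} applies to this $F$. The stated bound follows from \eqref{eq:scales}, because $N\Lambda=O(T^2\ln2T)$ and $D_{2N}\ge D_T$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{$\ell_\infty$ Geometry:} \citet{balles} analyze sign descent through $\ell_\infty$ smoothness. Our function class and our question come from Section 3.1 of \citet{xieli}. \citet{xml} prove upper bounds for Adam and blockwise Adam under related assumptions. They, and \citet{maes}, observe experimentally that rotating the loss can slow Adam down. \citet{twogeom} compare standard smoothness with a stronger adaptive smoothness that permits acceleration.

Separations from particular Euclidean methods are known. \citet{jiang} separate AdaGrad from SGD in nonconvex optimization, and \citet{kunstnerbach} separate sign descent from gradient descent on a bigram model. Theorem~\ref{thm:main} covers every method with a given block symmetry and identifies the best rate in that class. We know of no earlier matching bounds for blockwise or two-sided rotations.

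\paragraph{Oracle Lower Bounds:} The closest earlier bound is that of \citet{gn}. They prove that deterministic local algorithms have error $\Omega(HR^2/(T\log d))$ on an $\ell_\infty$ ball when $T\le d$. It applies to SignGD as well, so it gives no separation between optimizers. For scalar blocks our argument recovers that rate without the logarithm, and larger blocks add the factor $D_T/T$. We borrow their plan of smoothing a maximum locally. Our additions are the Euclidean term and the rotation that shrinks the minimizer while preserving the smoothness bound.

The classical Euclidean $\Omega(1/T^2)$ bound \citep{nesterovbook} does not imply ours even for one vector block. Its hard function is a quadratic whose $\ell_\infty$ smoothness exceeds its Euclidean smoothness by a factor of order $T$. Our randomized proof simulates the oracle by simpler questions, in the spirit of \citet{bgp}.

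\paragraph{Equivariance:} Rotational symmetry was used to prove sample complexity lower bounds by \citet{ng} and \citet{lza}. We use the same principle, that an equivariant algorithm performs equally on all rotated copies of a problem. In our setting gradients are exact, and the resource being counted is the number of steps. For recent discussions of the symmetries of matrix optimizers, see \citet{lausu} and \citet{singh}.

\section{Discussion and Future Works}\label{sec:discussion}

Our results concern the worst case over a convex class, and we have not optimized the constants. They do not predict that AdamW beats Muon or Adam-mini on a given network. They do show that a dimension-free guarantee for those methods requires an assumption beyond $\ell_\infty$ smoothness and an $\ell_\infty$ bound on the minimizer. Whether language modeling losses have favorable $\ell_\infty$ geometry, which is the empirical part of the conjecture of Xie and Li, is a separate question.

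Two gaps remain. For $K$ blocks of shape $p\times q$, our lower bound stops at $T$ of order $Kp$, because each marked entry uses a separate row. We do not know whether an algorithm can learn enough about the bases to beat $d/T^2$ when $Kp\ll T\ll d$. We also do not know whether randomization can gain the logarithmic factor that Theorem~\ref{thm:main} allows.

\section{Conclusions}

The dimension-free $\ell_\infty$ rate of sign descent with weight decay extends to AdamW, but not to optimizers that commute with rotations of large parameter blocks. Up to the horizon of Theorem~\ref{thm:main}, the best deterministic rate for such optimizers is of order $HR^2\min\{1,D_T/T^2\}$. A method that uses only blockwise Euclidean normalization and momentum attains it. Matrix preconditioners and higher derivatives improve the worst case by at most a constant factor.

\appendix

\section{Omitted Proofs in Section~\ref{sec:warm}}\label{app:warm}

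Throughout this appendix, $x^*$ is a global minimizer with $\norm{x^*}_\infty\le R$, and $\alpha_t=2/(t+1)$.

\subsection{Proof for the rate of AdamW}

\begin{proof}[Proof of Lemma~\ref{lem:adamw}]
Put $\Delta_t=m_t/\sqrt{v_t}$ and $\kappa=\sqrt{(1-\beta_1)/(1-\beta_2)}\ge1$. For $s\le0$, set $g_s=0=\nabla L(x^*)$. Jensen's inequality gives, entrywise,
\[
m_t^2\le(1-\beta_1)\sum_{k\ge0}\beta_1^kg_{t-k}^2\le\kappa^2v_t.
\]
Thus $\norm{\Delta_t}_\infty\le\kappa$. Since $x_t=(1-\alpha_t)x_{t-1}-\alpha_tR\Delta_t$, we have $\norm{x_t}_\infty\le\kappa R$ and $\norm{x_t-x_{t-1}}_\infty\le2\kappa R\alpha_t$. We claim that
\begin{equation}\label{eq:lag}
\norm{g_t-g_{t-k}}_1\le4\kappa HR\,k\alpha_t\qquad(k\ge1).
\end{equation}
If $k\le t/2$, sum the step lengths and use $\alpha_s\le2\alpha_t$ for $s\ge t/2$. If $k>t/2$, then $k\alpha_t\ge1$, and both gradients are taken at points of norm at most $\kappa R$. This proves \eqref{eq:lag}.

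Entrywise, $g_t\Delta_t=\operatorname{sign}(g_t)\big(m_t+(|g_t|-\sqrt{v_t})\Delta_t\big)$. Therefore
\[
|g_t|-g_t\Delta_t\le|g_t-m_t|+\kappa\big||g_t|-\sqrt{v_t}\big|
\le2\kappa\sum_{k\ge1}\beta_2^{k/2}|g_t-g_{t-k}|.
\]
For the second term we used the reverse triangle inequality in $\ell_2$ with weights $(1-\beta_2)\beta_2^k$. Summing over entries and applying \eqref{eq:lag} gives
\[
\norm{g_t}_1-\inner{g_t}{\Delta_t}\le8\kappa^2BHR\alpha_t,\qquad B=\sum_{k\ge1}k\beta_2^{k/2}.
\]
Let $\delta_t=L(x_t)-L(x^*)$. By convexity,
\[
-R\norm{g_t}_1-\inner{g_t}{x_{t-1}}\le\inner{g_t}{x^*-x_{t-1}}\le-\delta_{t-1}.
\]
Smoothness now yields $\delta_t\le(1-\alpha_t)\delta_{t-1}+C'HR^2\alpha_t^2$ with $C'=\kappa^2(2+8B)$. Hence $t(t+1)\delta_t\le(t-1)t\delta_{t-1}+4C'HR^2$. Summing over $t$ gives $\delta_T\le4C'HR^2/(T+1)$.
\end{proof}

\subsection{Proof for the equivariant upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
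We have $\nabla(L\circ U^{-1})(Ux)=U\nabla L(x)$, and each $U\in\cG$ acts linearly on each block and preserves its Euclidean norm. Equivariance follows by induction on $t$.

Let $\delta_t=L(u_t)-L(x^*)$. Apply smoothness at $x_{t-1}$, noting that $u_t-x_{t-1}=\alpha_t(z_t-z_{t-1})$. Then bound the tangent plane at $x_{t-1}$ by $L$ at the points $u_{t-1}$ and $x^*$. This gives
\[
\delta_t\le(1-\alpha_t)\delta_{t-1}+\alpha_t\inner{g_t}{z_t-x^*}+\frac{H\alpha_t^2}2\norm{z_t-z_{t-1}}_\infty^2.
\]
For $j>T$, the bound $\norm{X_j^*}_2\le R\sqrt{b_j}$ implies $\inner{G_{t,j}}{Z_{t,j}-X_j^*}\le0$. For these blocks we also have $\norm{Z_{t,j}-Z_{t-1,j}}_\infty^2\le4R^2b_j\le4R^2D_T/T$.

For the other blocks, put $E_t=\sum_{j\le T}\norm{Z_{t,j}-X_j^*}_2^2$ and $M_t=\sum_{j\le T}\norm{Z_{t,j}-Z_{t-1,j}}_2^2$. The update gives
\[
\alpha_t\sum_{j\le T}\inner{G_{t,j}}{Z_{t,j}-X_j^*}=\frac{H\alpha_t^2}2(E_{t-1}-E_t-M_t).
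\]
Since $\norm{z_t-z_{t-1}}_\infty^2\le M_t+4R^2D_T/T$, we obtain
\[
\frac{(t+1)^2}4\delta_t\le\frac{t^2-1}4\delta_{t-1}+\frac H2(E_{t-1}-E_t)+\frac{2HR^2D_T}T.
\]
Sum over $t$, using $\delta_t\ge0$ and $E_0\le R^2D_T$. The result is $(T+1)^2\delta_T/4\le\frac52HR^2D_T$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}

\subsection{Proofs for the reduction}\label{app:flatten}

\begin{proof}[Proof of Lemma~\ref{lem:flatten}]
Call a row \emph{free} if it contains no entry of $S$. There are $p'=p-|S|\ge p/2$ free rows. Each row contains at most one mark, so the nonzero columns of $Y$ have disjoint supports within the free rows. They are therefore orthogonal, and each has squared Euclidean norm at most $\lceil k/q\rceil$.

The Hartley matrix of order $p'$ has entries $\big(\cos(2\pi il/p')+\sin(2\pi il/p')\big)/\sqrt{p'}$. It is orthogonal, and its squared entries are at most $2/p'\le4/p$. View its columns as vectors supported on the free rows. Choose an orthogonal $P$ that fixes $e_i$ for each non-free row $i$ and sends the normalized nonzero columns of $Y$ to distinct Hartley columns. Then
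\[
\norm{PY}_\infty^2\le4\lceil k/q\rceil/p.
\]
If $k\ge q$, take $Q=\mathrm{Id}$ and use $\lceil k/q\rceil\le2k/q$.

If $k<q$, the marks are $(1,1),\dots,(k,k)$. Put $m=\lfloor q/k\rfloor\ge q/(2k)$, and consider the disjoint sets of columns $C_i=\{i,i+k,\dots,i+(m-1)k\}$ for $i\le k$. For each $(i,i)\notin S$, let $Q$ act orthogonally on the coordinates in $C_i$ and send $e_i$ to $m^{-1/2}\sum_{l\in C_i}e_l$. Let $Q$ be the identity on all other coordinates. Then
\[
PYQ^\top=\sum_{i\le k,\ (i,i)\notin S}(Pe_i)(Qe_i)^\top.
\]
The summands occupy disjoint columns, and their squared entries are at most $4/(pm)\le8k/(pq)$.

In both cases, $Pe_i=e_i$ and $Qe_l=e_l$ whenever $(i,l)\in S$. Hence $e_i^\top PXQ^\top e_l=e_i^\top Xe_l$ for every $X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:allocate}]
For $j\le\min\{2N,K\}$, put $a_j=2Nb_j/D_{2N}$. These numbers sum to $2N$. Since $2N\le\bar n$, we have $D_{2N}\ge2Nq_j$, so $a_j\le p_j$. The indices with $a_j<1/2$ contribute at most $N$ to the sum. Hence $\sum_{a_j\ge1/2}\lceil a_j\rceil\ge N$.

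Choose nonnegative integers $k_j\le\lceil a_j\rceil$ with sum $N$ on the indices with $a_j\ge1/2$, and set $k_j=0$ elsewhere. The claim follows because $\lceil a_j\rceil\le\min\{p_j,2a_j\}$ when $a_j\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:clip}
If $h\ge0$ is convex and $M$-smooth, then $\rho\circ h$ is convex and $M$-smooth.
\end{lemma}

\begin{proof}
The derivative $\rho'(s)$ is $0$ for $s\le1/16$ and $1-1/(4\sqrt s)$ otherwise. It is nonnegative, non-decreasing and Lipschitz. Thus $\rho\circ h$ is convex and has a locally Lipschitz gradient.

Let $f(s)=h(y+su)$ with $\norm u_\infty\le1$. Since $f\ge0$ and $f'$ is $M$-Lipschitz, we have $(f')^2\le2Mf$. On the set $\{f\le1/16\}$, which is an interval or empty, $(\rho\circ f)'$ vanishes. Almost everywhere outside it,
\[
(\rho\circ f)''=\Big(1-\frac1{4\sqrt f}\Big)f''+\frac{(f')^2}{8f^{3/2}}
\le\Big(1-\frac1{4\sqrt f}\Big)M+\frac M{4\sqrt f}=M.\qedhere
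\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
For any $w'$, the function $y\mapsto\norm{\Pi y-w'}_2^2/(2N)$ is $(D_{2N}/N)$-smooth, because $\Pi$ keeps $D_{2N}$ coordinates. Lemma~\ref{lem:clip} then shows that $L_F$ is a loss.

Now assume the additional conditions on $F$. Call a block \emph{crowded} if more than half of its marks are in $S$. Let $y^*$ be the indicator of the marks that lie neither in $S$ nor in a crowded block. It omits at most $2|S|\le N/8$ marks. It also vanishes on $S$, so $F(y^*)=F(0)=0$. Hence $h_F(y^*)\le1/16$, and $L_F$ attains its minimum value $0$ at $Ry^*/r$.

Define $U\in\cG$ by Lemma~\ref{lem:flatten} on each block that has marks and is not crowded, and as the identity on all other blocks. By Lemma~\ref{lem:allocate},
\[
\norm{Uy^*}_\infty^2\le\max_j\frac{8k_j}{b_j}\le\frac{32N}{D_{2N}}=r^2.
\]
So $RUy^*/r$ is a global minimizer of $L_F\circ U^{-1}$ with $\ell_\infty$ norm at most $R$.

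The map $U$ preserves the entries in $S$, preserves the Euclidean norm and commutes with $\Pi$. Therefore
\[
h_F(U^{-1}y)=F(y)+\frac1{2N}\norm{\Pi y-Uw}_2^2.
\]
This function is nonnegative, convex and $(\Lambda+D_{2N}/N)$-smooth. By Lemma~\ref{lem:clip} and \eqref{eq:scales}, $L_F\circ U^{-1}$ is convex and smooth with constant
\[
A\,\frac{r^2}{R^2}\Big(\Lambda+\frac{D_{2N}}N\Big)=H.\qedhere
\]
\end{proof}

\subsection{Proof for the nested maximum}\label{app:nested}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
The function $\phi$ is convex and continuously differentiable, with $0<\phi'\le1$ and $\phi(u)\ge\max\{u,0\}$. Thus $\sigma$ is convex, continuously differentiable and non-decreasing in each argument. Moreover $\sigma(a,b)\ge\max\{a,b\}$, and $\sigma(a,b)=a$ when $a\ge b+\tau$.

\begin{enumerate}
\item The lower bound follows by induction from $\sigma(a,b)\ge\max\{a,b\}$. For the upper bound, let $\mu=\max_lz_l$. Induction and monotonicity give $\Phi(z_0,\dots,z_m)\le\sigma(\mu,\mu-2\tau)=\mu$.

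\item We may assume $t<m$. By part 1, $\Phi(z_{t+1},\dots,z_m)-2\tau\le z_t-\tau$. Hence $\Phi(z_t,\dots,z_m)=z_t$, and substituting this into the recursion proves the claim.

\item Convexity and differentiability follow by composition. Fix $z$ and $u$ with $\norm u_\infty\le1$, and let $f_l(s)=\Phi(z_l+su_l,\dots,z_m+su_m)$. We show by downward induction on $l$ that $|f_l'|\le1$ and that $f_l'$ is $(4/\tau)$-Lipschitz. This is clear for $l=m$. For $l<m$, put
\[
v(s)=\frac{z_l+su_l-f_{l+1}(s)+2\tau}{\tau},\qquad
\pi(s)=\phi'(v(s))=e^{\min\{v(s)-1,0\}}.
\]
Then $f_l'=\pi u_l+(1-\pi)f_{l+1}'$, so $|f_l'|\le1$. Since $|v'|\le2/\tau$, the function $\ln\pi$ is $(2/\tau)$-Lipschitz, and $|\pi'|\le2\pi/\tau$ almost everywhere. Thus $f_l'$ is Lipschitz, and almost everywhere
\[
|f_l''|\le|\pi'|\,|u_l-f_{l+1}'|+(1-\pi)|f_{l+1}''|
\le\frac{4\pi}\tau+\frac{4(1-\pi)}\tau=\frac4\tau.\qedhere
\]
\end{enumerate}
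\end{proof}

\subsection{Proofs for randomized algorithms}\label{app:random}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
For $u$ in the simplex and any $v\in\RR^J$, the Cauchy--Schwarz inequality gives
\[
\sum_{i\in J}\chi''(u_i)v_i^2\ge\frac{\norm v_1^2}{\sum_{i\in J}(u_i+1/N)}\ge\frac{\norm v_1^2}3.
\]
The regularizer in $\Psi_J$ is therefore strongly convex in $\ell_1$ with modulus $1/(6N\ln(N+1))$. If $\psi$ is continuous and $\mu$-strongly convex in $\ell_1$ on a compact convex set, then the maximum of $\inner uz-\psi(u)$ over that set is a convex $(1/\mu)$-smooth function of $z$ \citep[Theorem 1]{nesterovsmooth}. This proves the first claim. The second follows by evaluating at the vertices of the simplex, where the regularizer vanishes.

Let $u$ be the maximizer and suppose $u_i>0$. Moving mass from $i$ to another index $l$ cannot increase the objective, so
\[
z_l-z_i\le\frac{\chi'(u_l)-\chi'(u_i)}{2N\ln(N+1)}
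\le\frac{\chi'(1)-\chi'(0)}{2N\ln(N+1)}=\frac1{2N}.
\]
Thus $u$ is supported on $J'$. Since $\chi(0)=0$, we get $\Psi_{J'}(z)=\Psi_J(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $y_t=r\,x_t(L_F)/R$ for $0\le t\le T$. We reveal $\omega$ gradually, in one round for each $y_t$.

\emph{The revealing procedure.} Each $i\in I$ has a counter $c_i$, initially $1$, and is initially \emph{live}. A \emph{probe} of a live entry asks whether $\omega_i=c_i$. If so, the probe succeeds and the entry becomes \emph{found}. Otherwise $c_i$ increases by one, and the entry becomes \emph{dead} if $c_i$ reaches $N+1$. Thus found entries lie in $S$ and have $\omega_i=c_i$, dead entries lie outside $S$, and live entries have $\omega_i\ge c_i$.

In round $t$, call $y_t[i]-c_i/N$ the \emph{key} of entry $i$. The round has two phases.
\begin{enumerate}
\item Repeatedly probe a live entry with the largest key, breaking ties by a fixed order. Stop when a probe succeeds or no live entry remains.
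\item Probe each remaining live entry once.
\end{enumerate}
If an entry $i$ is live at the end of the round, then phase 1 ended by finding some entry $i^*$. At that moment the key of $i$ was at most the key of $i^*$, and phase 2 lowered it by $1/N$. Hence, at the end of the round,
\begin{equation}\label{eq:key}
z_i(y_t)\le y_t[i]-\frac{c_i}N\le z_{i^*}(y_t)-\frac1N\qquad\text{for every live }i.
\end{equation}

\emph{The probes determine the run.} After round $t$, every member of $S$ that has not been found is live. Let $S'\subset S$ be any set containing the entries found so far. By \eqref{eq:key} and Lemma~\ref{lem:sparse},
\[
F(y)=\Psi_{\{0\}\cup S'}(z(y))\qquad\text{whenever }\norm{y-y_t}_\infty<\frac1{4N}.
\]
Apply this to each of the rounds $0,\dots,t$. It shows that the function built from the entries found by the end of round $t$ agrees with $F$ near each of $y_0,\dots,y_t$. By Definition~\ref{def:alg}, $y_{t+1}$ is determined by the seed and the probe answers so far.

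It follows that the choice of every probe depends only on the seed and on earlier answers. The $\omega_i$ are independent and memoryless, so each probe succeeds with conditional probability exactly $\theta$.

\emph{Counting probes.} In each round, phase 1 has at most one success, and phase 2 has at most $N\theta\le1$ successes in expectation. The expected number of successes in all $T+1$ rounds is therefore at most $4T$. The number of probes is bounded by $N^2$, and summing the conditional success probabilities gives
\[
\EE[\text{number of probes}]=\frac{\EE[\text{number of successes}]}{\theta}\le256NT.
\]
The final counters therefore satisfy
\[
\EE\Big[\frac1{N^2}\sum_{i\in I}c_i\Big]\le\frac{1+256T}N\le\frac1{16}.
\]
We also have $\EE|S|\le N^2\theta=N/64$. By Markov's inequality and a union bound, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\frac1{N^2}\sum_{i\in I}c_i\le\frac14\qquad\text{and}\qquad|S|\le\frac N{16}.
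\end{equation}

\emph{The value at the output.} Put $\mu=F(y_T)\ge0$. After round $T$, every found entry has key $z_i(y_T)\le\mu$. By \eqref{eq:key}, every live entry also has key at most $\mu$. For these two kinds of entries,
\[
\frac{(1-y_T[i])^2}2\ge\frac12-y_T[i]\ge\frac12-\mu-\frac{c_i}N.
\]
For dead entries the right-hand side is negative, so the inequality between the outer terms holds as well. Averaging over $I$ in \eqref{eq:linear} gives
\[
h_F(y_T)\ge\frac12-\frac1{N^2}\sum_{i\in I}c_i,
\]
which is at least $1/4$ on the event \eqref{eq:good}.
\end{proof}

\section{Proof of Corollary~\ref{cor:steps}}

\begin{proof}
Let $q=\max_jq_j$. Some block has size at least $q^2$, so $D_q\ge q^2$ and $n^*\ge q$. It follows that $D_{n^*}\ge(n^*)^2\ge n^*q$, and hence $n^*\le\bar n$.

If $1\le T\le n^*/64$, then Theorem~\ref{thm:main} applies, and $D_T/T\ge D_{n^*}/n^*\ge T$. The worst-case error is thus at least $2^{-21}HR^2>\varepsilon HR^2$. With no steps, an equivariant algorithm outputs the origin, whose worst-case error is $HR^2/2$.

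If $T>n^*$, then $D_T/T\le D_{n^*+1}/(n^*+1)<n^*+1\le2n^*$. Theorem~\ref{thm:upper} then bounds the error by $20HR^2n^*/T$.

Finally, suppose all blocks have size $b$. Then $D_n=\min\{nb,d\}$, so $D_n\ge n^2$ exactly when $n\le\min\{b,\sqrt d\}$.
\end{proof}

\end{document}
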